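# Hyperspectral Super-Resolution Under Unknown Nonlinear Mixing: A Near-Minimax, Polynomial-Time Approach for Random Block-Term Abundances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperspectral super-resolution (HSR) reconstructs a super-resolution image (SRI) from a blurred hyperspectral image (HSI) and a multispectral image (MSI). The coupled block-term model gives a recovery guarantee with physically meaningful factors, but that guarantee concerns noiseless, linearly mixed data. This work keeps the $R$ nonnegative rank-$L$ abundance maps and mixes them by an unknown function of Hölder smoothness $\beta$. Both images contain Gaussian noise, and the blur weights and spectral response are unknown. We assume that $R$, $L\ge2$, the non-integer $\beta>1$ and the blur footprints are fixed, that the factor rows are independent with regular densities, and that the MSI law meets an explicit separation condition. A single nonlinear band can meet this condition. For $n\times n$ images, we give a polynomial-time estimator whose mean squared error is $O((n^{-1}+n^{-4\beta/(2\beta+R)})\log^2n)$ with probability tending to one. A lower bound matches this up to the logarithmic factor. For $\beta\ge R/2$, not knowing the mixing law therefore costs at most that factor.

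## 1. Introduction

Spectral sensors trade spatial detail against spectral detail. HSR seeks both by fusing a co-registered HSI and MSI. Early methods factor the two images jointly under the linear mixture model (LMM) [2, 3], and exact recovery was later proved under sparsity and pure-pixel conditions [4].

Tensor methods exploit spatial structure instead. Recovery guarantees are known for the canonical polyadic and Tucker models [5, 6]. Zhang, Fu, Huang and Wang [1] adopted the block-term decomposition (BTD) used for unmixing in [7]. Its terms are low-rank abundance maps paired with endmembers, so the factors are identifiable and interpretable. Their result was extended to unknown blur in [8]. Ding and Fu [9] recently covered endmember variability by giving each material a low-rank Tucker tensor. The uniqueness theorems in [1, 8, 9] concern noiseless multilinear models.

Multiple scattering and intimate mixtures make real spectra nonlinear in the abundances, and the correct law is seldom known [10]. Low-rank maps were used for bilinear unmixing with known endmembers in [11]. Unknown band-by-band distortions of a linear mixture can be identified when there are enough bands [12, 13]. A single low-rank matrix seen through an unknown monotone function is studied in [14]. One could also treat the MSI as an arbitrary smooth function of latent row and column vectors. The guarantee for spectral denoising is then $n^{-2\beta/(2\beta+d)}$ [15], where the latent dimension $d$ is $RL$, and no abundances are produced.

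This work determines, up to logarithms, how accurately the SRI can be recovered from noisy data when the mixing law is unknown. For fixed $R$ and $L\ge 2$, independent factor rows with regular densities, and a separating MSI law (Section 3), the optimal mean squared error is
$$r_n=n^{-1}+n^{-4\beta/(2\beta+R)}.$$
The first term remains if the law is known. The second remains if the abundances are known. Learning both together costs no more than their sum, and $L$ does not enter the exponents. The estimator runs in polynomial time and uses neither the blur weights nor the spectral response. The guarantee is asymptotic in $n$.

## 2. Preliminaries and Prior Work

### 2.1. Notation and Smooth Functions

We write $|\cdot|$ for the Euclidean norm. For an array of vectors indexed by rows, columns or pixels, $\|\cdot\|$ is the root mean square of their norms. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

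Fix a non-integer $\beta>1$. A function on $\mathbb R^R$ lies in $C^\beta(\kappa)$ if, in each band, its derivatives up to order $\lfloor\beta\rfloor$ are bounded by $\kappa$, and those of top order have $(\beta-\lfloor\beta\rfloor)$-Hölder constant at most $\kappa$. This class is compact for $C^1$ convergence on bounded sets.

The wavelet characterization of Hölder spaces [16] gives, for each $0<\delta<1$, a convex set $\mathcal H_\delta$ with three properties.

- It consists of wavelet sums with $O(\delta^{-R})$ coefficients, each confined to an interval.
- It lies in $C^\beta(\kappa_1)$, with $\kappa_1$ independent of $\delta$.
- It approximates each member of $C^\beta(2\kappa)$ within $O(\delta^\beta)$, uniformly on $[-L(\kappa+1)^2,L(\kappa+1)^2]^R$.

We use the same symbol for any number of bands.

### 2.2. Coupled Block-Term Decomposition

In [1], the SRI is $Y_S=\sum_{r=1}^R S_r\circ c_r$, with endmembers $c_r$ and abundance maps $S_r=A_rB_r^\top$ of rank $L$. The observations are $Y_H=Y_S\times_1P_1\times_2P_2$, of size $I_H\times J_H\times K_H$, and $Y_M=Y_S\times_3P_3$, of size $I_M\times J_M\times K_M$.

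**Theorem 1** [1]. *Let the factors have an absolutely continuous joint law, and let $P_1,P_2,P_3$ be known and of full row rank. If $I_MJ_M\ge L^2R$, $I_HJ_H\ge R$ and*
$$\min(\lfloor I_M/L\rfloor,R)+\min(\lfloor J_M/L\rfloor,R)+\min(K_M,R)\ge2R+2,$$
*then the noiseless data almost surely determine $\{S_r,c_r\}$ up to scaling and permutation.*

The condition forces $K_M\ge2$. We do not use this theorem below.

## 3. Signal Model and Background

Let $I_M=J_M=n$ and $F=RL$. Write $a_i,b_j\in\mathbb R^F$ for the rows of $[A_1,\dots,A_R]$ and $[B_1,\dots,B_R]$. A vector $a\in\mathbb R^F$ has blocks $a^{(r)}\in\mathbb R^L$. Put
$$s(a,b)=\big(a^{(r)\top}b^{(r)}\big)_{r=1}^R,\qquad s_{ij}=s(a_i,b_j),\qquad S=(s_{ij}).$$
The model is
$$
\begin{aligned}
Y_S(i,j,:)&=f(s_{ij})+e_{ij},\\
Y_M(i,j,:)&=P_3Y_S(i,j,:)+\text{noise},\\
Y_H(i,j,:)&=\sum_{p,q=1}^{\ell}w_{pq}\,Y_S(\rho i+p,\rho j+q,:)+\text{noise}.
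\end{aligned}
$$
Here $f:\mathbb R^R\to\mathbb R^{K_H}$ is the mixing law, and $g=P_3f$ is the MSI law. The HSI consists of the windows that fit inside the image. The stride $\rho$ and window size $\ell$ are fixed and known. The unknown weights $w_{pq}\ge0$ sum to one and need not be separable. The noise entries are i.i.d. $N(0,\sigma^2)$ and independent of the factors. The term $e_{ij}$ is an arbitrary modeling error, such as a small departure from low rank.

**(A1)** We have $L\ge2$. The rows $a_i\sim\mu$ and $b_j\sim\nu$ are all independent. The laws $\mu,\nu$ are supported on convex bodies $\mathcal A,\mathcal B\subset(0,\kappa)^F$, where their densities lie between two positive constants. Each abundance is scaled to have mean one.

**(A2)** We have $f,g\in C^\beta(\kappa)$ and $|e_{ij}|\le\zeta\le1/\log n$.

**(A3)** The law $g$ is *separating*. This means that the following hold on every nonempty open subset $O$ of $\Sigma=s(\mathcal A\times\mathcal B)$.

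- **(S1)** For each $r$, the functions $\partial_rg,\ s_1\partial_1g,\dots,s_R\partial_Rg$ are linearly independent over $\mathbb R$.
- **(S2)** For $r\ne t$, the functions $\partial_rg$ and $\partial_tg$ are linearly independent over $\mathbb R$.
- **(S3)** If $\Lambda$ is positive diagonal, $\Lambda O\subset\Sigma$ and $g(\Lambda s)=g(s)$ on $O$, then $\Lambda=I$.

Independence here is between functions, so $g$ need not be injective and $K_M=1$ is allowed. Section 5 gives a simple test. As in [1], the abundances need not sum to one.

## 4. Proposed Approach

The approach rests on a symmetry. For any law, the MSI is unchanged by $(A_r,B_r)\mapsto(A_rG_r^\top,B_rG_r^{-1})$. For a separating law, these are its only infinitesimal symmetries. A competing model has the same symmetries in its own coordinates, which forces those coordinates to be linear in the true ones. We turn this into a stability inequality on the sampled pixels, and that inequality makes a Gauss–Newton iteration contract.

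### 4.1. Recoverability

**Theorem 2.** *Fix $R,L,\beta,\kappa,\rho,\ell,\sigma,P_3,\mu,\nu,g$, and assume (A1)–(A3). There are constants $C$ and $0<\tau_0\le1$, depending only on these, with the following property. For every fixed $\tau\in(0,\tau_0]$, Algorithm 1 runs in time polynomial in $n$, and w.h.p.*
$$\|\widehat Y_S-Y_S\|^2+\sum_{r=1}^R\|\widehat S_r-\lambda_rS_{\pi(r)}\|^2\le C\,(r_n\log^2n+\zeta^2)$$
*for some permutation $\pi$ and scalars $\lambda_r=1+o(1)$. The convergence of the probability is uniform in $f$, $w$ and $(e_{ij})$.*

**Theorem 3.** *Let $\sigma>0$, $\zeta=0$ and $K_M<K_H$. Let $f_0\in C^\beta(\kappa/2)$, and assume (A1)–(A3) for $f_0$ and $g=P_3f_0$. Fix $w$. There is $c>0$ such that the following holds for all large $n$. For every estimator, even one that knows $g,w,P_3,\mu,\nu$, some $f\in C^\beta(\kappa)$ with $P_3f=g$ gives*
$$\Pr\big(\|\widehat Y_S-Y_S\|^2\ge c\,r_n\big)\ge c.$$
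*With $1/n$ in place of $r_n$, this holds for the known law $f=f_0$.*

The proofs are in Appendices A–D. If $\beta\ge R/2$, then $r_n\le2/n$. In that range, the blind estimator is within a factor $O(\log^2n)$ of the best estimator that knows the law and both sensors.

### 4.2. Algorithm

The algorithm estimates the abundances from the MSI and then learns the law from the HSI. To handle the unknown blur, it fits a separate function at each position of the window. For functions $\mathbf h=(h_{pq})$, define
$$\mathcal W(\mathbf h;S)_{ij}=\sum_{p,q}h_{pq}(s_{\rho i+p,\rho j+q}).$$
The choice $h_{pq}=w_{pq}f$ reproduces the blur of $f(S)$, and these functions sum to $f$.

**Algorithm 1.** The inputs are $Y_M,Y_H,R,L,\beta,\kappa,\rho,\ell,\tau$. Set $k=\lceil\log\log n\rceil$ and $\delta=n^{-2/(2\beta+R)}$.

1. **Denoise.** Let $N_i$ be the $\lceil\sqrt n\rceil$ other rows of $Y_M$ nearest to row $i$ in Euclidean distance. Define $N'_j$ likewise for columns. Let $\widehat W_{ij}$ be the mean of $Y_M$ over $N_i\times N'_j$. Put $d(i,i')=\max_j|\widehat W_{ij}-\widehat W_{i'j}|$, and define $d'(j,j')$ likewise.

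2. **Fit a small corner.** Enumerate $x_1^0,\dots,x_k^0,y^0_1,\dots,y^0_k$ on a grid of mesh $1/k$ in $[0,\kappa]^F$. Enumerate $g_0$ in a sup-norm $1/k$-net of $\mathcal H_{1/k}$. Keep the candidates with
$$\max_{i,j\le k}|g_0(s(x^0_i,y^0_j))-\widehat W_{ij}|\le k^{-1/4},\qquad\Big|k^{-2}\sum_{i,j\le k}s(x_i^0,y_j^0)-\mathbf 1\Big|\le k^{-1/4}.$$
Choose one with the least $K$ such that, for all indices up to $k$,
$$|x_i^0-x_{i'}^0|\le K(d(i,i')+1/k),\qquad|y_j^0-y_{j'}^0|\le K(d'(j,j')+1/k).$$
If no candidate is kept, return zero.

3. **Extend.** For $i>k$, copy $x_i^0$ from the $d$-nearest of the first $k$ rows. Do the same for columns.

4. **Refine.** Let $\widehat T$ be the derivative of $(x,y)\mapsto(g_0(s(x_i,y_j)))_{ij}$ at $(x^0,y^0)$. Let $\mathcal K$ be the set of $(x,y)$ that lie entrywise within $\tau$ of $(x^0,y^0)$ and satisfy, in each block,
$$\sum_i(x_i-x_i^0)\,x_i^{0\top}=0,\qquad\Big(\sum_ix_i^0\Big)^{\!\top}\sum_j(y_j-y_j^0)=0.\tag{1}$$
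For $t=0,\dots,\lceil\log_2n\rceil$, put $S^t=(s(x_i^t,y_j^t))_{ij}$, and obtain $(x^{t+1},y^{t+1})$ from
$$\min_{(x,y)\in\mathcal K,\ h\in\mathcal H_\delta}\big\|Y_M-h(S^t)-\widehat T(x-x^t,y-y^t)\big\|^2.\tag{2}$$
Let $\widehat S$ be the abundances of the last iterate.

5. **Fuse.** Minimize $\|Y_H-\mathcal W(\mathbf h;\widehat S)\|^2$ over $h_{pq}\in\mathcal H_\delta$. Return $\widehat S$ and $\widehat Y_S=\sum_{p,q}h_{pq}(\widehat S)$.

Step 1 is a form of neighborhood smoothing [17]. Step 2 examines $\exp(O(k^R\log k))=n^{o(1)}$ candidates. Steps 4 and 5 solve $O(\log n)$ convex quadratic programs with $O(n^2)$ variables. Objective accuracy $n^{-2}$ suffices in the proofs, so the total time is polynomial.

## 5. Examples

**Proposition 1.** *Let $g$ be real analytic on a convex open set containing $0$ and $\Sigma$, with $\partial_rg(0)\ne0$ for all $r$. Then $g$ is separating if and only if no $\partial_rg$ is a constant multiple of another.*

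*Proof.* An identity on $O$ extends analytically to the origin, so the stated condition is (S2). Suppose $c_0\partial_rg+\sum_tc_ts_t\partial_tg=0$. Evaluation at $0$ gives $c_0=0$, and the linear terms then give $c_t=0$. This proves (S1). Differentiating $g(\Lambda s)=g(s)$ at $0$ gives $\Lambda=I$, which is (S3). ∎

The proposition covers the following laws, cut off smoothly away from the origin and $\Sigma$.

- **Linear mixing:** $g(s)=Ds$, where the columns of $D$ are nonzero and pairwise non-proportional.
- **Post-nonlinear mixing:** the same mixture followed by analytic band-wise distortions with nonzero slope at $0$.
- **One bilinear band:** $g(s)=\sum_rd_rs_r+\sum_{r<t}d_{rt}s_rs_t$, with all coefficients nonzero. Here $\partial_rg$ depends on $s_t$, whereas $\partial_tg$ does not.

In each case, the part of $f$ in $\ker P_3$ can be any function allowed by (A2).

For $R\ge2$, one linear band violates (S2), since it shows only a weighted sum of the maps. The nonlinearity in the third example is what separates them. The assumption $L\ge2$ is also needed to recover the abundances. For $L=1$, the entrywise square root of a map still has rank one, and the law can absorb the change.

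## 6. Conclusions

Under (A1)–(A3), low-rank abundance maps allow near-minimax HSR in polynomial time, without knowledge of the mixing law, the blur weights or the spectral response. The result is theoretical, and no simulations are reported. The constants and the admissible radius $\tau_0$ come from compactness, and the initialization is guaranteed only for very large images. Explicit dependence on $R$ and $L$, a practical initialization, and spatially correlated factor rows remain open.

## References

[1] G. Zhang, X. Fu, K. Huang, J. Wang, "Hyperspectral super-resolution: A coupled nonnegative block-term tensor decomposition approach," *IEEE CAMSAP*, 2019; arXiv:1910.10275.

[2] N. Yokoya, T. Yairi, A. Iwasaki, "Coupled nonnegative matrix factorization unmixing for hyperspectral and multispectral data fusion," *IEEE TGRS*, 2012.

[3] M. Simões, J. Bioucas-Dias, L. B. Almeida, J. Chanussot, "A convex formulation for hyperspectral image superresolution via subspace-based regularization," *IEEE TGRS*, 2015.

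[4] Q. Li, W.-K. Ma, Q. Wu, "Hyperspectral super-resolution: Exact recovery in polynomial time," *IEEE SSP*, 2018.

[5] C. I. Kanatsoulis, X. Fu, N. D. Sidiropoulos, W.-K. Ma, "Hyperspectral super-resolution: A coupled tensor factorization approach," *IEEE TSP*, 2018.

[6] C. Prévost, K. Usevich, P. Comon, D. Brie, "Hyperspectral super-resolution with coupled Tucker approximation: Recoverability and SVD-based algorithms," *IEEE TSP*, 2020.

[7] Y. Qian, F. Xiong, S. Zeng, J. Zhou, Y. Y. Tang, "Matrix-vector nonnegative tensor factorization for blind unmixing of hyperspectral imagery," *IEEE TGRS*, 2017.

[8] M. Ding, X. Fu, T.-Z. Huang, J. Wang, X.-L. Zhao, "Hyperspectral super-resolution via interpretable block-term tensor modeling," *IEEE JSTSP*, 2021.

[9] M. Ding, X. Fu, "Rethinking coupled tensor analysis for hyperspectral super-resolution: Recoverable modeling under endmember variability," arXiv:2512.19489.

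[10] N. Dobigeon et al., "Nonlinear unmixing of hyperspectral images: Models and algorithms," *IEEE Signal Process. Mag.*, 2014.

[11] L. Gao et al., "Using low-rank representation of abundance maps and nonnegative tensor factorization for hyperspectral nonlinear unmixing," arXiv:2103.16204.

[12] B. Yang, X. Fu, N. D. Sidiropoulos, K. Huang, "Learning nonlinear mixtures: Identifiability and algorithm," *IEEE TSP*, 2020.

[13] Q. Lyu, X. Fu, "Identifiability-guaranteed simplex-structured post-nonlinear mixture learning via autoencoder," arXiv:2106.09070.

[14] R. Ganti, L. Balzano, R. Willett, "Matrix completion under monotonic single index models," *NeurIPS*, 2015.

[15] J. Xu, "Rates of convergence of spectral methods for graphon estimation," *ICML*, 2018.

[16] Y. Meyer, *Wavelets and Operators*, Cambridge Univ. Press, 1992.

[17] Y. Zhang, E. Levina, J. Zhu, "Estimating network edge probabilities by neighbourhood smoothing," *Biometrika*, 2017.

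[18] A. Singer, M. Cucuringu, "Uniqueness of low-rank matrix completion by rigidity theory," *SIAM J. Matrix Anal. Appl.*, 2010.

[19] W. Fulton, J. Harris, *Representation Theory*, Springer, 1991.

[20] L. Breiman, J. H. Friedman, "Estimating optimal transformations for multiple regression and correlation," *JASA*, 1985.

[21] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[22] A. Cohen, M. A. Davenport, D. Leviatan, "On the stability and accuracy of least squares approximations," *Found. Comput. Math.*, 2013.

[23] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

## Appendix A. Rigidity of the MSI Model

Put $W(a,b)=g(s(a,b))$, with Jacobians $\psi=\partial W/\partial a$ and $\chi=\partial W/\partial b$. Let $\mathfrak k$ be the space of block-diagonal matrices with $R$ blocks of size $L$. The constants $c,C>0$ may change from line to line, and never depend on $n$ or $\tau$. Each statement about rows has a counterpart for columns.

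**Lemma 1.** *Let $a,a'\in\mathcal A$, and let $V\subset\mathcal B$ be open and nonempty.*

*(i) If $\psi(a,b)u=0$ for all $b\in V$, then $u=0$.*

*(ii) If $W(a,b)=W(a',b)$ for all $b\in V$, then $a=a'$.*

*Proof.* The set $s(a,V)$ is open, so no $\partial_rg$ vanishes identically on it.

In (i), we have $\sum_r\partial_rg(s)\,u^{(r)\top}b^{(r)}=0$. Moving $b^{(r)}$ orthogonally to $a^{(r)}$ leaves $s$ fixed. Hence $u^{(r)}=c_ra^{(r)}$ for some scalar $c_r$. Then $\sum_rc_rs_r\partial_rg=0$, and (S1) gives $u=0$.

In (ii), differentiation in $b^{(r)}$ shows that $a'^{(r)}$ is a multiple of $a^{(r)}$. The multiple is positive, so (S3) applies. ∎

Compactness now gives, for all $a,a'\in\mathcal A$,
$$\int\psi^\top\psi\,d\nu(b)\succeq cI,\qquad\|W(a,\cdot)-W(a',\cdot)\|_{L^2(\nu)}\ge c|a-a'|.\tag{3}$$
The second bound follows from the first when $a'$ is near $a$, and from (ii) otherwise. By the uniform law of large numbers, the first bound also holds w.h.p. with $\nu$ replaced by the empirical law of the $b_j$.

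**Lemma 2.** *Let $E$ be a finite-dimensional space of smooth functions on an open box in the positive orthant. Suppose it is stable under $(Ya)\cdot\nabla$ for all $Y\in\mathfrak k$. Then $E$ consists of polynomials. If also $\dim E=L$ and $E$ contains no nonzero constant, then $E$ is the space of linear forms in one block.*

*Proof.* We use standard highest-weight theory [19]. The complexification of $E$ is a module for $\bigoplus_r\mathfrak{sl}_L$. It is therefore a sum of irreducible modules, each generated by a highest-weight vector $\phi$.

The operators $a^{(r)}_1\partial/\partial a^{(r)}_l$ with $l\ge2$ annihilate $\phi$. Thus $\phi$ depends only on the first coordinate of each block. Highest weights are dominant integral and $L\ge2$, so $a_1^{(r)}\partial\phi/\partial a_1^{(r)}=d_r\phi$ with integers $d_r\ge0$. Hence $\phi$ is a monomial.

It generates the polynomials of multidegree $(d_r)$, a space of dimension $\prod_r\binom{L+d_r-1}{d_r}$. This exceeds $L$ when $\sum_rd_r\ge2$, which proves the last claim. ∎

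We borrow the language of rigidity theory, as used for matrix completion in [18]. A *motion* is a triple $(\xi,\eta,h)$, with $\xi,\eta$ locally integrable and $h$ measurable, such that
$$\psi(a,b)\xi(a)+\chi(a,b)\eta(b)+h(s(a,b))=0\quad\text{almost everywhere.}$$
The *trivial motions* are
$$\xi=Xa,\qquad\eta=(\Gamma-X^\top)b,\qquad h=-\sum_r\gamma_rs_r\partial_rg,\tag{4}$$
where $X\in\mathfrak k$ and $\Gamma$ has diagonal blocks $\gamma_rI$.

**Lemma 3.** *On a product of connected open subsets of $\mathcal A$ and $\mathcal B$, every motion is trivial.*

*Proof.* It suffices to work on small boxes $U\times V$, since the matrices in (4) must agree on overlaps.

*Smoothing.* Let $G\in\mathfrak k$ be near $I$. Since $s(Ga,G^{-\top}b)=s(a,b)$, the triple
$$\big(G^{-1}\xi(Ga),\ G^\top\eta(G^{-\top}b),\ h\big)\tag{5}$$
is a motion on slightly smaller boxes. Average it over $G$ against a smooth bump. The resulting fields are smooth, because $G\mapsto Ga$ and $G\mapsto G^{-\top}b$ are submersions. They converge to $\xi,\eta$ in $L^1_{\rm loc}$ as the bump shrinks. The trivial fields form a finite-dimensional space, so we may assume that $\xi,\eta$ are smooth.

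*The fields are polynomial.* Let $\mathfrak g$ be the space of smooth pairs that form a motion with $h=0$. By Lemma 1(i) and compactness, there are finitely many $b\in V$ whose stacked matrices $\psi(a,b)$ are injective for every $a\in\overline U$. The first field of a pair in $\mathfrak g$ is therefore determined by finitely many values of the second. By the column version of Lemma 1(i), the second is determined by the first. So $\dim\mathfrak g<\infty$, and one field vanishes only if both do.

Differentiating (5) in $G$ shows that, for any smooth motion and any $Y\in\mathfrak k$,
$$Y\cdot(\xi,\eta):=\big(D\xi\,Ya-Y\xi,\ \ Y^\top\eta-D\eta\,Y^\top b\big)\in\mathfrak g.\tag{6}$$
The scalar components of the first fields in $\mathfrak g+\mathbb R(\xi,\eta)$ thus span a space to which Lemma 2 applies. The same holds for the second fields. All these fields are polynomial.

*Computing $\mathfrak g$.* Index the coordinates by $l,m\in\{1,\dots,F\}$, and let $r(l)$ be the block of $l$. Diagonal matrices $Y$ act diagonalizably in (6), so $\mathfrak g$ is spanned by weight vectors. A first field $a^\alpha e_m$ has weight $\alpha-e_m$, and a second field $b^{\alpha}e_l$ has weight $e_l-\alpha$. A nonzero weight vector contains monomials of both kinds. Its weight is therefore $0$, $e_l-e_m$, $e_l$ or $-e_m$.

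- *Weight $0$.* The first field is $Xa$ with $X$ diagonal. It determines the second, which is $-X^\top b$.
- *Weight $e_l-e_m$, with $l\neq m$.* The pair is $(c_1a_le_m,\ c_2b_me_l)$, and $c_1\partial_{r(m)}g+c_2\partial_{r(l)}g=0$. By (S2), $r(l)=r(m)$ and $c_2=-c_1$.
- *Weight $e_l$.* The pair is $(a_l\sum_mc_ma_me_m,\ c_0e_l)$, and
$$\sum_mc_ma_mb_m\,\partial_{r(m)}g+c_0\,\partial_{r(l)}g=0.$$
Vary two products $a_mb_m$ in one block while fixing their sum. This shows that $c_m$ is constant on each block. Then (S1) makes all coefficients zero.
- *Weight $-e_m$.* This is symmetric to the previous case.

Hence $\mathfrak g=\{(Xa,-X^\top b):X\in\mathfrak k\}$.

*Conclusion.* Take $Y=I$ in (6). This multiplies the degree-$j$ part of $\xi$ by $j-1$, so $\xi$ is linear. Taking $Y$ to be a block projector shows that $\xi=Xa$ with $X\in\mathfrak k$. The same holds for $\eta$. Subtracting $(Xa,-X^\top b)$ leaves a pair $(0,\Gamma b)$ with $\Gamma\in\mathfrak k$. Its images under (6) have zero first field, so they vanish. Thus $\Gamma$ commutes with $\mathfrak k$, and its blocks are scalar. ∎

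**Lemma 4.** *Let $x:\mathcal A\to\mathbb R^F$ and $y:\mathcal B\to\mathbb R^F$ be Lipschitz. Suppose that $\tilde g(s(x(a),y(b)))=W(a,b)$ for some $C^1$ function $\tilde g$. Then*
$$x^{(r)}=G_ra^{(\pi(r))},\qquad y^{(r)}=\lambda_rG_r^{-\top}b^{(\pi(r))}\tag{7}$$
*for a permutation $\pi$, invertible matrices $G_r$ and nonzero scalars $\lambda_r$.*

*Proof.* Work near an interior point. By Lemma 1(i), some $F$ scalar samples of $W(a,\cdot)$ form a local $C^1$ diffeomorphism $\Phi$. We have $\Phi=\tilde\Phi\circ x$ with $\tilde\Phi\in C^1$. Since $Dx$ is bounded, the chain rule bounds $|\det D\tilde\Phi(x(a))|$ below almost everywhere, and so everywhere by continuity. Thus $x$ is a local $C^1$ diffeomorphism, and so is $y$.

For $X\in\mathfrak k$, the fields $(Dx)^{-1}Xx$ and $-(Dy)^{-1}X^\top y$ form a motion with $h=0$. By Lemma 3 and (S1), they equal $(Ya,-Y^\top b)$ for some $Y\in\mathfrak k$. The linear map $X\mapsto Y$ is injective, hence onto. So for every $Y$ there is an $X$ with
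$$Dx\,Ya=Xx,\qquad Dy\,Y^\top b=X^\top y.\tag{8}$$
The vectors $Ya$ span $\mathbb R^F$, as do the vectors $Y^\top b$. Induction in (8) therefore shows that $x,y$ are smooth.

Apply Lemma 2 to the span of the components of $x^{(r)}$, and to that of $y^{(r)}$. It gives $x^{(r)}=G_ra^{(\pi(r))}$ and $y^{(r)}=H_rb^{(\pi'(r))}$. Both $\pi$ and $\pi'$ are permutations, since $x,y$ are diffeomorphisms. By (8), every pair $(Ya,-Y^\top b)$ annihilates $x^{(r)\top}y^{(r)}$. This forces $\pi'=\pi$ and $G_r^\top H_r=\lambda_rI$. Connectedness makes the formulas global. ∎

## Appendix B. Stability

Let $P$ be the law of $s(a,b)$, and write $\|\cdot\|_P$ for its $L^2$ norm. Its support $\Sigma$ is the closure of its interior, because $s$ is a submersion. By (A1), the conditional densities of $s$ given $a$, and given $b$, are uniformly bounded.

The next proof uses a compactness argument familiar from additive models [20].

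**Lemma 5.** *For all square-integrable $\xi,\eta,h$, there is a trivial motion $(\xi_0,\eta_0,h_0)$ with*
$$\|\xi-\xi_0\|_{L^2(\mu)}+\|\eta-\eta_0\|_{L^2(\nu)}+\|h-h_0\|_P\le C\,\|\psi\xi+\chi\eta+h(s)\|_{L^2(\mu\otimes\nu)}.$$

*Proof.* Put $J(\xi,\eta)=\psi\xi+\chi\eta$, and let $\Pi$ be conditional expectation given $s$. By (3), the diagonal blocks of $J^*J$ are bounded below. Its off-diagonal blocks have bounded kernels and are compact.

The operator $\xi\mapsto\Pi(\psi\xi)$ is also compact. To see this, let $p$ be the density of $P$. On $\{p\ge t\}$, the operator has a kernel bounded by $Cp(s\mid a)/p(s)\le C/t$. The remaining part has squared norm at most $C\,\mathrm{Leb}\{0<p<t\}$, which tends to zero with $t$. The same argument applies to $\eta$.

Thus $J^*(I-\Pi)J$ is a compact perturbation of a coercive operator. It is bounded below on the orthogonal complement of its kernel. By Lemma 3, that kernel consists of the trivial fields. Since $\|(I-\Pi)J(\xi,\eta)\|\le\|J(\xi,\eta)+h(s)\|$, the first two terms are bounded as claimed. The triangle inequality bounds the third. ∎

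From now on, let
$$\varepsilon^2=r_n\log^2n+\zeta^2,\qquad T(u,v)_{ij}=\psi(a_i,b_j)u_i+\chi(a_i,b_j)v_j.$$
The choice of $\delta$ gives $\delta^{2\beta}=\delta^{-R}/n^2\le r_n$.

**Lemma 6.** *Fix $\kappa'$. W.h.p. the following hold simultaneously for all $h,h_{pq}\in C^\beta(\kappa')$ and all $u,v$ with entries bounded by $\kappa'$.*

*(a) $\|h(S)\|\le C(\|h\|_P+\varepsilon)$.*

*(b) Some trivial motion satisfies*
$$\|(u_i-\xi_0(a_i))_i\|+\|(v_j-\eta_0(b_j))_j\|\le C\big(\|T(u,v)+h(S)\|+\varepsilon\big).$$

*(c) $\|\sum_{p,q}h_{pq}\|_P\le C(\|\mathcal W(\mathbf h;S)\|+\varepsilon)$.*

*Proof.* The $n^2$ pixels depend on only $2n$ independent vectors. We handle this by averaging over rows and over columns in turn.

*A sampling inequality.* The matrix Chernoff bound [21, Theorem 1.1], used for least squares in [22], implies the following. Take $n'$ i.i.d. positive semidefinite $D\times D$ matrices with mean $I$ and norm at most $B$. Their average lies between $I/2$ and $2I$, except with probability at most $2De^{-n'/(8B)}$.

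Let $Q_1,\dots,Q_{n'}$ be i.i.d. quadratic forms, with $n'\asymp n$ and dimension $n^{O(1)}$. Suppose $0\le Q_i\le Q_*$ for a fixed positive definite form $Q_*$. Apply the bound to $Q_i+C(\log n/n)Q_*$, normalized by its mean. W.h.p.,
$$\tfrac12\,\mathbb EQ_1-C\tfrac{\log n}{n}Q_*\ \le\ \tfrac1{n'}\sum_iQ_i\ \le\ 2\,\mathbb EQ_1+C\tfrac{\log n}{n}Q_*.\tag{9}$$

*Discretization.* Cover $\Sigma$ by $O(\delta^{-R})$ cubes of side $\delta$. On each cube, replace $h$ by its Taylor polynomial, written in coordinates rescaled to the unit cube. This gives a function $h_\theta$, linear in its coefficient vector $\theta$, with
$$\sup_\Sigma|h-h_\theta|\le C\delta^\beta\le C\varepsilon,\qquad|\theta|^2\le C\delta^{-R}.$$

Put $\vartheta=\delta^R+\log n/n$. W.h.p., for every $a\in\mathcal A$, each cube contains at most $Cn\vartheta$ of the points $s(a,b_j)$. This follows from the bounded conditional density, the scalar Chernoff bound, and a union bound over enlarged cubes and a $\delta$-net of $\mathcal A$. Hence, for all $a$ and $b$ respectively,
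$$\frac1n\sum_j|h_\theta(s(a,b_j))|^2\le C\vartheta|\theta|^2,\qquad\int|h_\theta(s(a,b))|^2d\mu(a)\le C\vartheta|\theta|^2.\tag{10}$$

In each use of (9) below, $Q_*$ is a constant times the sum of $\vartheta|\theta|^2$ and the squared norms of the other variables. Those variables are bounded. So the additive error in (9) is at most
$$C\frac{\log n}{n}\big(1+\vartheta\delta^{-R}\big)\le C\Big(\frac{\log n}n+\frac{\delta^{-R}\log^2n}{n^2}\Big)\le C\varepsilon^2.$$

*Part (a).* Apply (9) over rows, conditionally on the columns, and then over columns. This gives
$$\|h(S)\|^2\le\frac Cn\sum_j\int|h(s(a,b_j))|^2d\mu(a)+C\varepsilon^2\le C'(\|h\|_P^2+\varepsilon^2).\tag{11}$$
Appending $R$ coefficients to $\theta$, with unit weight in $Q_*$, proves (11) also for $h+\sum_r\gamma_rs_r\partial_rg$ with bounded $\gamma$.

*Part (b).* Let $\Delta=\|T(u,v)+h(S)\|+\varepsilon$. Condition on the columns, and consider the forms
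$$Q_a(v,\theta)=\min_{z\in\mathbb R^F}\frac1n\sum_j\big|\psi(a,b_j)z+\chi(a,b_j)v_j+h_\theta(s(a,b_j))\big|^2.$$
Taking $z=0$ bounds them by $C(\|v\|^2+\vartheta|\theta|^2)$. Taking $z=u_i$ shows that their average over $a=a_i$ is at most $C\Delta^2$. By (9), their $\mu$-mean is at most $C\Delta^2$.

Let $\xi(a)$ be the minimizing $z$ when $h_\theta$ is replaced by $h$. Then
$$\frac1n\sum_j\int\big|\psi(a,b_j)\xi(a)+\chi(a,b_j)v_j+h(s(a,b_j))\big|^2d\mu(a)\le C\Delta^2.\tag{12}$$
By the normal equations and the empirical form of (3), $\xi$ is bounded and Hölder of exponent $\min(1,\beta-1)$, with uniform constants. It is therefore within $1/n$ of a step function $\xi'$ on a fixed grid with $n^{O(1)}$ cells.

Next apply (9) over columns to
$$Q'_b(\xi',\theta)=\min_{z\in\mathbb R^F}\int\big|\psi(a,b)\xi'(a)+\chi(a,b)z+h_\theta(s(a,b))\big|^2d\mu(a).$$
These forms are bounded by $C(\|\xi'\|_{L^2(\mu)}^2+\vartheta|\theta|^2)$. By (12), their sample average is at most $C\Delta^2$. Hence $\min_\eta\|\psi\xi+\chi\eta+h(s)\|_{L^2}\le C\Delta$.

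Lemma 5 now gives a trivial motion with $\|\xi-\xi_0\|_{L^2(\mu)}+\|h-h_0\|_P\le C\Delta$. Its coefficients $\gamma_r$ are bounded, by (S1). Subtract this motion inside (12). The column version of (3), together with (11), gives $\|(v_j-\eta_0(b_j))_j\|\le C\Delta$. Finally, subtract the motion from $T(u,v)+h(S)$. The empirical form of (3), together with (11), gives the bound on $u$.

*Part (c).* Keep a grid of order $n$ by order $n$ windows whose row ranges are disjoint and whose column ranges are disjoint. The groups of rows are i.i.d., as are the groups of columns. Two applications of (9), with the bounds (10), give
$$\mathbb E\Big|\sum_{p,q}h_{pq}(s(a_p,b_q))\Big|^2\le C(\|\mathcal W(\mathbf h;S)\|^2+\varepsilon^2),$$
where the expectation is over fresh rows and columns.

Write $h_{pq}(s(a,b))=m_{pq}+U_{pq}(a)+V_{pq}(b)+Z_{pq}(a,b)$, where each nonconstant term has mean zero in each of its arguments. By orthogonality, the left side equals
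$$\Big|\sum_{p,q}m_{pq}\Big|^2+\sum_p\Big\|\sum_qU_{pq}\Big\|_{L^2}^2+\sum_q\Big\|\sum_pV_{pq}\Big\|_{L^2}^2+\sum_{p,q}\|Z_{pq}\|_{L^2}^2.$$
By Cauchy–Schwarz, this is at least $\ell^{-2}\|\sum h_{pq}\|_P^2$. ∎

## Appendix C. Proof of Theorem 2

**Denoising.** By Bernstein's inequality, w.h.p. the mean squared difference between any two distinct rows $i,i'$ of $Y_M$ equals
$$\|W(a_i,\cdot)-W(a_{i'},\cdot)\|_{L^2(\nu)}^2+2K_M\sigma^2+O\big(\sqrt{\log n/n}+\zeta\big).$$
By (A1), w.h.p. every ball of radius $n^{-1/(3F)}$ centered in $\mathcal A$ contains more than $\lceil\sqrt n\rceil$ of the $a_i$. So (3) gives $|a_i-a_{i'}|=o(1/k)$ uniformly over $i'\in N_i$. The same holds for columns.

A union bound shows that every noise average over a $\lceil\sqrt n\rceil\times\lceil\sqrt n\rceil$ submatrix is $O(n^{-1/4}\sqrt{\log n})$. Thus $\max_{i,j}|\widehat W_{ij}-W(a_i,b_j)|=o(1/k)$. Since the $b_j$ are $o(1/k)$-dense in $\mathcal B$, (3) also gives
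$$c|a_i-a_{i'}|-o(1/k)\le d(i,i')\le C|a_i-a_{i'}|+o(1/k).\tag{13}$$

**Initialization.** W.h.p. the first $k$ rows and columns are $k^{-1/(2F)}$-dense in $\mathcal A$ and $\mathcal B$. Their mean abundances are also $1+o(k^{-1/4})$. The rounded truth is then kept in Step 2, and by (13) it has $K\le C$. The chosen candidate therefore satisfies
$$|x_i^0-x^0_{i'}|\le C(|a_i-a_{i'}|+1/k),\qquad i,i'\le k,$$
and likewise for columns.

Take any sequence of such outcomes with $n\to\infty$. Along a subsequence, the sets $\{(a_i,x_i^0)\}_{i\le k}$ and $\{(b_j,y_j^0)\}_{j\le k}$ converge in Hausdorff distance. The limits are graphs of Lipschitz maps on $\mathcal A$ and $\mathcal B$. Along a further subsequence, $g_0$ converges locally in $C^1$.

The fitting constraint puts the limits in the setting of Lemma 4, and the mean constraint gives $\lambda_r=1$. Both $G_r$ and $G_r^{-1}$ are bounded by a fixed constant, because the maps (7) send $\mathcal A,\mathcal B$ into $[0,\kappa]^F$. After permutation, the limiting law equals $g$ on $\Sigma$, and so does its gradient.

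Every sequence has such a subsequence. Hence w.h.p. there is a transformation (7), with these bounds, that maps the first $k$ true rows and columns to within $o(1)$ of their estimates. By (13), Step 3 extends this uniformly to all rows and columns.

In each block, $\mathbb E\,aa^\top$ is invertible and $\mathbb Ea^\top\mathbb Eb=1$. We can therefore change $G_r$ and $\lambda_r$ by $o(1)$ so that the transformed truth satisfies (1) exactly. It then lies in $\mathcal K$ for large $n$.

We now express all variables in the true coordinates by inverting this transformation. The form of (1) and (2) is preserved. Norms of factors change by bounded factors, and Hölder norms by $1+o(1)$. In particular, $\mathcal H_\delta$ still approximates $g$ and each $w_{pq}f$ within $C\delta^\beta$. We have $(a,b)\in\mathcal K$, every point of $\mathcal K$ is entrywise within $C\tau$ of $(a,b)$, and
$$\|(\widehat T-T)(u,v)\|\le o(1)(\|u\|+\|v\|).\tag{14}$$

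**Least squares.** Consider all differences of two arrays that could be fitted in (2), over all initializations and iterates. They depend on $O(n+\delta^{-R})$ bounded parameters, with Lipschitz constants polynomial in $n$, and on $\exp(O(n\log n))$ discrete choices. So they have a sup-norm $n^{-2}$-net of log-cardinality at most $C(n+\delta^{-R})\log n$.

A Gaussian union bound shows that w.h.p. every such difference $Z$ has normalized inner product at most $C\varepsilon\|Z\|+C\varepsilon^2$ with the noise. The modeling error contributes at most $C\zeta\|Z\|$. Comparing objective values therefore gives
$$\|Z_{\rm fit}\|\le C(\|Z_{\rm comp}\|+\varepsilon).\tag{15}$$
Here $Z_{\rm fit}$ is the fitted array minus $g(S)$, and $Z_{\rm comp}$ is the same quantity for any feasible point. The argument applies equally to Step 5, with the blur of $f(S)$ in place of $g(S)$.

**Contraction.** Let $E_t=\|x^t-a\|+\|y^t-b\|$. Write $\omega$ for a quantity that can be made arbitrarily small by taking $\tau$ small and then $n$ large.

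For $(x,y)\in\mathcal K$, put $u=x-a$ and $v=y-b$. For any $h$ of bounded Hölder norm, Taylor's formula and (14) give
$$h(S^t)+\widehat T(x-x^t,y-y^t)-g(S)=T(u,v)+(h-g)(S)+\mathcal R,\tag{16}$$
where
$$\|\mathcal R\|\le\Big(\omega+C\sup_\Sigma|\nabla h-\nabla g|\Big)E_t+\omega(\|u\|+\|v\|).$$

Take $(x,y)=(a,b)$ and $h=g$ in (16), and then replace $g$ by its approximant in $\mathcal H_\delta$. This gives a feasible point with $\|Z_{\rm comp}\|\le\omega E_t+C\varepsilon$. By (15), the solution of (2) has
$$\|Z_{\rm fit}\|\le C(\omega E_t+\varepsilon).$$

For that solution, (16) yields $\|(h-g)(S)\|\le C(\tau+\varepsilon)$. This implies $\sup_\Sigma|\nabla h-\nabla g|\le\omega$. Indeed, the empirical law of the $s_{ij}$ converges to $P$, and the Hölder class is compact in $C^1$. Any limit of $h$ as $\tau\to0$ and $n\to\infty$ thus equals $g$ on $\Sigma$, together with its gradient.

Lemma 6(b) now places $(u,v)$ within
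$$\Delta=C(\omega E_t+\omega E_{t+1}+\varepsilon)$$
of a trivial motion (4). Both $(x^{t+1},y^{t+1})$ and $(a,b)$ satisfy (1). So, in each block,
$$\sum_iu_ix_i^{0\top}=0,\qquad\Big(\sum_ix_i^0\Big)^{\!\top}\sum_jv_j=0.$$
The first equation gives $X=O(\Delta)$, because $n^{-1}\sum_i a_ix_i^{0\top}\to\mathbb E\,aa^\top$. The second then gives $\gamma_r=O(\Delta)$. Hence $E_{t+1}\le C\Delta$.

For small $\tau_0$ and large $n$, this becomes
$$E_{t+1}\le\tfrac12E_t+C\varepsilon.$$
After $\lceil\log_2n\rceil$ iterations, $\|\widehat S-S\|\le C\varepsilon$. In the original coordinates, this is the claimed bound on the abundances.

**Fusion.** Compare the solution $\mathbf h$ of Step 5 with the approximants of $w_{pq}f$. All functions involved are uniformly Lipschitz, and $\|\widehat S-S\|\le C\varepsilon$. So (15) gives
$$\big\|\mathcal W\big((h_{pq}-w_{pq}f)_{pq};S\big)\big\|\le C\varepsilon.$$
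Put $\hat f=\sum h_{pq}$. The weights sum to one, so Lemma 6(c) gives $\|\hat f-f\|_P\le C\varepsilon$. Lemma 6(a) then gives
$$\|\widehat Y_S-Y_S\|\le\|\hat f(\widehat S)-\hat f(S)\|+\|(\hat f-f)(S)\|+\zeta\le C\varepsilon.$$
None of the high-probability events depends on $f$, $w$ or $(e_{ij})$ once $g$ is fixed. ∎

## Appendix D. Proof of Theorem 3

We use Assouad's method [23], through two elementary facts.

First, consider two equally likely Gaussian experiments with covariance $\sigma^2I$ whose means are at bounded distance. If their targets are at distance at least $c$, any estimator has error at least $c/2$ with probability bounded below.

Second, suppose each of $m$ events has probability at least $c'$. Then at least $c'm/2$ of them occur with probability at least $c'/2$. Independence is not needed.

Squared distances below are sums over pixels, without normalization. The blur has bounded operator norm.

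**The term $1/n$.** Fix $f=f_0$ and a row $i$, and reveal all factors except $a_i$. Cut a small cube inside $\mathcal A$ into slabs of width $n^{-1/2}$, and pair adjacent slabs. The density of $\mu$ is bounded below, so a fixed fraction of $\mu$ is a mixture of uniform laws on pairs $\{a,\ a+n^{-1/2}e_1\}$.

Switching within a pair changes the means of the observations by squared distance at most $C$. By the empirical form of (3), w.h.p. it changes row $i$ of the noiseless MSI by squared distance at least $c$. The same then holds for the SRI, with a smaller $c$.

The first fact gives squared error at least $c$ in each row, with probability bounded below. The second gives $\|\widehat Y_S-Y_S\|^2\ge c/n$, with probability bounded below.

**The term $n^{-4\beta/(2\beta+R)}$.** Since $s$ is a submersion, the density of $P$ is bounded below on some cube. Place $m\asymp\delta^{-R}$ disjoint cubes $Q$ of side $\delta$ inside it. Let $\phi_Q$ be a rescaled copy of a fixed smooth bump, supported in $Q$ and equal to $c_1\delta^\beta$ on its middle half. For a unit vector $z\in\ker P_3$ and independent uniform signs $\epsilon_Q$, put
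$$f=f_0+z\sum_Q\epsilon_Q\phi_Q.$$
For small $c_1$, we have $f\in C^\beta(\kappa)$ and $P_3f=g$.

Reveal all factors. The numbers of pixels with $s_{ij}$ in $Q$, and in its middle half, have means of order $n^2\delta^R=\delta^{-2\beta}$. By the bounded conditional densities, their variances are $O(n^2\delta^R+n^3\delta^{2R})$. This is negligible against the squared means. So, for each $Q$, both counts are of order $\delta^{-2\beta}$ with probability at least $1/2$.

On that event, flipping $\epsilon_Q$ leaves the MSI unchanged and changes the mean of the HSI by squared distance at most $C$. It changes the SRI on the pixels of $Q$ by squared distance at least $c$. These pixel sets are disjoint for different $Q$.

The two facts now give, with probability bounded below,
$$\|\widehat Y_S-Y_S\|^2\ge c\,m/n^2\asymp n^{-4\beta/(2\beta+R)}.$$
Some fixed choice of signs attains this probability. Taking the larger of the two lower bounds completes the proof. ∎
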